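# Approximation Algorithms for MAX SAT: Trading Unit Clauses against Long Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** In MAX SAT one seeks a truth assignment that satisfies a heaviest possible part of a set of weighted clauses. Algorithms for this problem are usually analysed separately for each clause length. We ask how small the loss on clauses of length $k$ can be if an algorithm has guarantee $a$ on unit clauses. For $0.767\le a\le1$, and assuming $\mathrm{NP}\ne\mathrm{RP}$, we show that the smallest loss of a randomized polynomial time algorithm is
$$(1+o(1))\max\Big\{\frac{a^{k-1}}{2\sqrt e},\ \frac{a^k}{e}\Big\}\qquad(k\to\infty).$$
One semidefinite rounding attains this bound for all $k\ge2$ at once. For $a=3/4$ we improve the known guarantee for every $k\ge2$, and place the asymptotic loss between $0.404\,(3/4)^k$ and $0.425\,(3/4)^k$ under the same assumption.

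## 1 Introduction

We study guarantees for MAX SAT that depend on the lengths of the clauses. Let $W_k^*$ be the weight of the clauses with $k$ literals satisfied by an optimal truth assignment. Many algorithms are known to produce a value of at least $\sum_k\delta_kW_k^*$ for explicit numbers $\delta_k$. We call $1-\delta_k$ the *loss* on clauses of length $k$.

Johnson [15] obtained $\delta_k=1-2^{-k}$. Yannakakis [19] and Goemans-Williamson [11] raised $\delta_1$ to $3/4$, at the expense of the long clauses. Asano-Hori-Ono-Hirata [3] kept $\delta_1=\delta_2=3/4$, improved Yannakakis's values of $\delta_3,\delta_4,\delta_5$, and derived a 0.767-approximation algorithm. Later, Asano-Williamson [4] obtained $\delta_1=a$ and $\delta_k=1-a^{k-2}/4$ $(k\ge2)$ for every $1/2\le a\le\sqrt e/2\approx0.824$ by linear programming.

Subsequent work has concentrated on the overall ratio $\inf_k\delta_k$. It was raised to 0.7968 by Avidor-Berkovitch-Zwick [5] and recently to $5/6$ by Deng [8]. Brakensiek-Huang-Potechin-Zwick [7] showed that 0.8734 is hard under the Unique Games Conjecture.

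In this paper, we ask where refinements such as that of [3] must stop: given $\delta_1=a$, how large can $\delta_k$ be for *any* polynomial time algorithm? Put
$$\gamma=\frac1{2\sqrt e},\qquad c(a)=\max\{\gamma,\ a/e\}.$$
We first give, for each $0.767\le a\le1$, a randomized algorithm with
$$\delta_1=a,\qquad \delta_k=1-c(a)a^{k-1}\quad(k\ge2).\tag{1}$$
We then prove that, for large $k$, the constant $c(a)$ cannot be lowered unless $\mathrm{NP}=\mathrm{RP}$. The Unique Games Conjecture is not needed.

For $0.767\le a<\sqrt e/2$, the guarantee (1) is strictly better than that of [4] for every $k\ge2$. For $a\ge\sqrt e/2$ our rounding needs only the linear program, as in [2],[4], and the new part is the hardness. Thus the endpoint $\sqrt e/2$ in [4] marks a change in the problem itself. As a corollary we determine, up to $o(1/k)$ and assuming $\mathrm{NP}\ne\mathrm{RP}$, the best approximation ratio for instances whose clauses have length 1 or $k$.

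For $\delta_1=3/4$ we obtain the last row of the following table.

| | $\delta_2$ | $\delta_3$ | $\delta_4$ | $\delta_5$ | loss for $k\ge6$ |
|---|---|---|---|---|---|
| [3] | 0.750 | 0.775 | 0.789 | 0.810 | $(3/4)^k$ |
| [4] | 0.750 | 0.812 | 0.859 | 0.894 | $\frac49(3/4)^k$ |
| Theorem 2 | 0.760 | 0.820 | 0.865 | 0.899 | $0.425\,(3/4)^k$ |

Here our hardness bound has the constant $0.4043\ldots$, so a gap remains. We do not improve the best overall ratio for MAX SAT.

Several ingredients are borrowed. Our relaxation is built on Kounias's bound for the probability of a union [16]. Rounding independently after a random projection is due to Feige-Langberg [10], and we project orthogonally to $v_0$ as Lewin-Livnat-Zwick [17] do. Deng [8] analyses a noisy hyperplane rounding by a second moment bound, and Case 2 of Lemma 5 is an argument of the same kind. Our reduction combines Feige's partition systems [9] with the folded long code [6]. Families of variables pushed towards false by unit clauses appear in the integrality gaps of [13],[7].

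## 2 Preliminaries

An instance $(\mathcal C,w)$ consists of clauses $C$ with weights $w(C)\ge0$ and total weight $W$. A clause is regarded as a set of literals on distinct variables. A sequence $(\delta_k)$ in $[0,1]$ is *achievable* if, for every $\epsilon>0$, some randomized polynomial time algorithm finds a truth assignment of expected value at least
$$\sum_{k\ge1}\delta_kW_k^*-\epsilon W.\tag{2}$$
The last term absorbs numerical errors, which we ignore from now on. Our results do not depend on which optimal assignment defines $W_k^*$.

Take a unit vector $v_0$ and a unit vector $v_i$ for each literal $i$, with $v_{\bar i}=-v_i$. Put
$$y_i=\frac{1+v_0\cdot v_i}2,\qquad y_{ij}=\frac{(v_0+v_i)\cdot(v_0+v_j)}4 .$$
Each clause $C$ divides its value into *shares* $z_{C,i}$ $(i\in C)$. For $D\subseteq C$ we write $z(D)=\sum_{i\in D}z_{C,i}$, the clause $C$ being understood. For a target sequence $(\delta_k)$ we use the following relaxation.

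$$\begin{aligned}(S):\quad\text{Maximize }\ &\sum_{C\in\mathcal C}\delta_{|C|}\,w(C)\,z(C)\\ \text{subject to: }\ &z_{C,i}+\sum_{j\in C-\{i\}}\max\{0,\ z_{C,j}-y_j+y_{ij}\}\le y_i&&(i\in C\in\mathcal C)\\ &z_{C,i}\ge0,\quad z(C)\le1,\quad y_{ij}\ge0&&(i,j\in C\in\mathcal C).\end{aligned}$$

With one extra variable for each maximum, this is a semidefinite program of polynomial size.

**Lemma 1** *The optimal value of $(S)$ is at least $\sum_k\delta_kW_k^*$. Furthermore, for a feasible solution and a nonempty $D\subseteq C$, let $S=\sum_{i\in D}y_i$ and $L=S-z(D)$. Then $L\ge\max\{0,S-1\}$, and for all real numbers $g_i$,*
$$\sum_{i,j\in D,\ i\ne j}g_ig_jy_{ij}\le L\sum_{i\in D}g_i^2.\tag{3}$$

**Proof.** Given a truth assignment, let $v_i=v_0$ for the true literals. In each satisfied clause give share 1 to one true literal, and let all other shares be 0. Then $y_{ij}=y_iy_j$ and all constraints hold.

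For a feasible solution, the first constraint gives $L\ge\sum_{j\in D-\{i\}}y_{ij}\ge0$ for every $i\in D$. Now (3) follows from $2g_ig_j\le g_i^2+g_j^2$. Finally, $L\ge S-1$ because $z(D)\le1$. □

For $0<y<1$, let $\sigma(y)=\sqrt{y(1-y)}$ and $u(y)=y/\sigma(y)$. A subscript $i$ on a function of $y$ means evaluation at $y_i$. Let $v_i^\perp$ be the component of $v_i$ orthogonal to $v_0$. The cosine of the angle between $v_i^\perp$ and $v_j^\perp$ is
$$\rho_{ij}=\frac{y_{ij}-y_iy_j}{\sigma_i\sigma_j}.$$

Let $r$ be a random unit vector and $s_i=\mathrm{sgn}(r\cdot v_i^\perp)$. Then $s_{\bar i}=-s_i$, and reversing all signs preserves their joint distribution. By [12], with $\alpha=0.878$,
$$\mathbf E[s_is_j]=\frac2\pi\arcsin\rho_{ij}\le1-\alpha+\alpha\rho_{ij}.\tag{4}$$
Since $\frac2\pi\arcsin\rho$ is at most $\frac2\pi\rho$ for $\rho\le0$ and at most $\rho$ for $\rho\ge0$, two literals of a clause also satisfy
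$$\mathbf E[s_is_j]\le-\frac2\pi u_iu_j+\frac{y_{ij}}{\sigma_i\sigma_j}.\tag{5}$$

## 3 A Rounding Algorithm

Let $a_0=0.767$ and fix $a\in[a_0,1]$. We will make each literal $i$ false with some probability $q_i$.

Suppose first that $q_i$ depended only on $y_i$. A literal of value $1/2$ would have $q_i=1/2$, and the unit clauses would require $q_i\ge a$ at value 0. A clause with values $(\frac12,\frac12,0,\dots,0)$ would then fail with probability at least $a^{k-2}/4$, which is the loss in [4]. We therefore correlate the literals whose values are not close to 0 or 1.

If $a<\sqrt e/2$, the convex function $ae^{-y}+\gamma e^y$ exceeds 1 at $y=0.19$ and is less than 1 at $y=1/2$. Let $y_a\in(0.19,1/2)$ be the point where it equals 1. If $a\ge\sqrt e/2$, let $y_a=1/2$. A literal is *low* if $y_i<y_a$, *high* if $y_i>1-y_a$, and *middle* otherwise. Define
$$\bar q(y)=\begin{cases}1-\gamma e^y&(y\le\frac12)\\ \gamma e^{1-y}&(y\ge\frac12),\end{cases}\qquad t(y)=\begin{cases}\tanh y&(y\le\frac12)\\(2e^{y-1/2}-1)\tanh(1-y)&(y\ge\frac12).\end{cases}$$

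**Step 1.** Solve $(S)$ for the sequence (1).

**Step 2.** Draw $r$, and compute the signs $s_i$ of the middle literals.

**Step 3.** Set $q_i=\min\{ae^{-y_i},1-ay_i\}$ for a low literal and $q_i=1-q_{\bar i}$ for a high literal. For a middle literal, set
$$q_i=\bar q_i(1+t_is_i)\quad\text{if }a<\sqrt e/2,\qquad q_i=\tfrac12\quad\text{if }a\ge\sqrt e/2.$$

**Step 4.** Independently for each variable, make its literal $i$ false with probability $q_i$.

The definitions give $q_i\ge0$ and $q_i+q_{\bar i}=1$, so Step 4 is well defined. Note also that $q_i=ae^{-y_i}$ for every low literal when $a<\sqrt e/2$.

## 4 Analysis

In this section we bound the probability that a clause fails. The main task is to treat its middle literals when $a<\sqrt e/2$. Their values lie in $[0.19,0.81]$. Let
$$K=\gamma e/a_0=1.07478\ldots,\qquad \ln K=0.07212\ldots,\qquad\kappa=1-1/K=0.06958\ldots.$$
On $[0.19,0.81]$ define
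$$h=y+\ln(\bar q/a_0),\quad \tau=\operatorname{artanh}t,\quad \ell=\ln\cosh\tau-h,\quad g=\tau/\sigma,\quad d=y-\tau^2/y.$$
A middle literal has $\bar q_i\ge ae^{-y_i}$, and hence $h_i\ge0$. It also satisfies
$$q_i/a_0=e^{h_i-y_i}(1+t_is_i)=e^{-y_i-\ell_i+\tau_is_i}.\tag{6}$$
The next three lemmas are estimates for these elementary functions.

**Lemma 2** *For $0.19\le y\le0.81$, the following statements hold.*

*(a) $h\le\ln K$ and $h\le0.307y-0.0533$.*

*(b) $t^2/\sigma^2\le1.8\min\{y,\frac12\}$.*

*(c) $tu\ge0.09$ and $tu\ge4.752(1-e^{-h})$.*

*(d) $0.4y\le\tau\le y$ and $g^2\le2.1y$. For $y\ge\frac12$, $t$ is log-concave and $0.82\le g\le1.02$.*

*(e) If $y\le\frac12$, then $\ell\ge0.016y+0.454\,y(g-\frac23)^2$.*

*(f) $\bar q(1+t)\le a_0$. If $y\ge0.68$, then $\bar q(1+t)\le0.78a_0$.*

**Proof.** The function $h$ is concave and equals $\ln K$ for $y\ge\frac12$. Its tangent at 0.3, where $h=0.03871\ldots$ and $h'=0.30690\ldots$, gives (a).

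*The range $y\le\frac12$.* Here $\tau=y$ and $g=u$, so (d) is clear. Statement (b) reads $(\tanh y/y)^2\le1.8(1-y)$. For $y\le0.44$ the right side exceeds 1, and for $y\ge0.44$ the left side is below 0.89.

For (c), $tu$ is increasing and exceeds 0.09 at $y=0.19$. We have $u'\ge2u$ and $u''=u(4y-1)/(4\sigma^4)$, and the latter gives $u''\tanh y\ge-0.57u$. Thus
$$(tu)''\ge u\big(2\operatorname{sech}^2y\,(2-\tanh y)-0.57\big)\ge0.8.$$
The function $1-e^{-h}$ is concave. At $y=\frac13$, the difference $tu-4.752(1-e^{-h})$ has value $0.003407\ldots$ and derivative $-0.0597\ldots$. With $x=y-\frac13$, it is therefore at least $0.0034-0.06|x|+0.4x^2>0$.

For (e), we have
$$\ell''=\operatorname{sech}^2y+\frac{\gamma e^y}{(1-\gamma e^y)^2}.$$
The derivative of the first term exceeds $-1$ and that of the second exceeds 1, so $\ell''\ge\ell''(0.19)>1.87$. Also $\ell(0.3)>0.005629$ and $\ell'(0.3)=-0.01559\ldots$. With $x=y-0.3$, this gives
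$$\ell\ge0.00562-0.0156x+0.935x^2.$$
The function $\sqrt y\,(u-\frac23)=y/\sqrt{1-y}-\frac23\sqrt y$ is convex and changes sign at $4/13$. Comparison with its secant through $4/13$ and $1/2$ gives
$$y(u-\tfrac23)^2\le1.503\,(x-\tfrac1{130})^2 .$$
Hence the left side of (e) exceeds the right side by at least $0.00077-0.022|x|+0.25x^2>0$. Statement (f) follows, since $\bar q(1+t)=a_0e^{-\ell}$.

*The range $y\ge\frac12$.* Write
$$\frac t\sigma=\frac{\tanh(1-y)}{1-y}\cdot(2e^{y-1/2}-1)\cdot\sqrt{\frac{1-y}y}.$$
All three factors are log-concave. For the first one, use $\tanh x/x=\int_0^1\operatorname{sech}^2(xv)\,dv$ and the concavity of $\operatorname{sech}^2$ on $[0,\frac12]$. Thus $t/\sigma$ and $t$ are log-concave.

At $y=0.6$, $t/\sigma$ is below 0.93871 and has logarithmic derivative $-0.0091\ldots$. Together with the values at the two endpoints, this gives $0.82\le t/\sigma\le0.9396$. Statements (b) and (c) follow, because $tu=yt/\sigma\ge0.41>4.752\kappa$. By convexity of artanh,
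$$0.82\le g\le2\operatorname{artanh}(0.4698)<1.02 .$$

The endpoint values give $\tau\ge t\ge0.324\ge0.4y$. We have $t=\tanh y$ at $y=\frac12$, and
$$(\ln t)'\le(\ln t)'(\tfrac12)<0.3<(\ln\tanh y)'.$$
Hence $\tau\le y$, and (d) is proved. Finally, $\bar q(1+t)\le1.47/2<a_0$. Both $\bar q$ and $t$ decrease for $y\ge0.6$, and $\bar q(1+t)<0.598<0.78a_0$ at $y=0.68$. □

For $S\ge1$, define
$$J(S)=a_0\sqrt e\,\frac{(1-e^{-S})^2}S,\qquad G(S)=a_0\sqrt e\,(1+e^{-2S})-1-\alpha J(S).$$
Let $\mu(S)=0$ for $S\le3$ and $\mu(S)=0.016$ for $S>3$.

**Lemma 3** *$J$ first increases and then decreases. Furthermore, $J(S)\le0.517$ and $G(S)\le\mu(S)S$.*

**Proof.** The derivative $J'$ has the sign of $2S+1-e^S$, which changes once, between 1.25 and 1.26. At that point $J=4a_0\sqrt e\,S/(2S+1)^2<0.517$. Direct evaluation gives the following lower bounds.

| $S$ | 1 | 1.5 | 3 | 4.5 | 5.5 | 6 |
|---|---|---|---|---|---|---|
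| $J(S)\ge$ | 0.5052 | 0.5087 | 0.3805 | 0.2748 | 0.2280 | 0.2097 |

On an interval, we bound $e^{-2S}$ by its value at the left end and $J$ by the smaller of its two end values. On $[1,1.5]$, $[1.5,3]$, $[3,4.5]$ and $[4.5,5.5]$, this shows that $G$ is at most $0$, $0$, $0.027$ and $0.065$, respectively. For $S\ge5.5$ we have $G\le0.2646-1.1/S$. This is at most $0.016S$, since $2\sqrt{0.016\cdot1.1}>0.265$. □

**Lemma 4** *Let $0.19\le y\le0.81$ and $S\ge\max\{1,y+0.38\}$. If $y\le0.68$ or $S\le6$, then*
$$\ell\ge\mu(S)y+J(S)\Big(\alpha y(g-\tfrac23)^2-(1-\tfrac\alpha S)d\Big).\tag{7}$$

**Proof.** For $y\le\frac12$, this follows from Lemma 2(e), since $d=0$ and $\alpha J\le0.454$.

Let $y\ge\frac12$. By Lemma 2(d), $\alpha(g-\frac23)^2\le0.11$ and
$$d=y-(1-y)g^2\ge d_0(y):=\max\{0,\ 2.0404y-1.0404\}.$$
Since $t$ is log-concave and $\ell$ is an increasing function of $t$, the minimum of $\ell$ on an interval is attained at an end. We have $\ell(0.5)>0.0479$ and $\ell(0.68)>0.0309$. If $S>6$ and $y\le0.68$, the right side of (7) is at most $(0.016+0.21\cdot0.11)\cdot0.68<0.027$, as required.

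Now let $S\le6$. Since $J\le0.517$ and $J(3)<0.381$, we have $\mu+0.11J\le0.058$. We also have
$$J(S)(1-\alpha/S)\ge b(y):=0.505\Big(1-\frac{\alpha}{\max\{1,y+0.38\}}\Big).$$
For $S\le1.5$ this holds because $J\ge0.505$. On $[1.5,3]$ and $[3,6]$, the table above shows that the left side exceeds $0.148>b(0.81)$. Thus, for $y\in[y',y'']$, the right side of (7) is at most $0.058y''-b(y')d_0(y')$. The following five cases finish the proof.

| $[y',y'']$ | right side of (7) is at most | $\ell$ is at least |
|---|---|---|
| $[0.50,0.65]$ | 0.0377 | 0.0383 |
| $[0.65,0.70]$ | 0.0194 | 0.0250 |
| $[0.70,0.75]$ | 0.0069 | 0.0076 |
| $[0.75,0.79]$ | −0.0093 | −0.0083 |
| $[0.79,0.81]$ | −0.0250 | −0.0166 |

□

By (6), a single middle literal can have $\mathbf E q_i$ as large as $Ka_0e^{-y_i}$. The central point of the analysis is that a clause pays the factor $K$ only once, however many middle literals it contains.

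**Lemma 5** *Let $a_0\le a<\sqrt e/2$, and let $D$ be a set of $m\ge1$ middle literals of a clause. Then*
$$\mathbf E\prod_{i\in D}q_i\le Ka_0^me^{-z(D)}.$$

**Proof.** All sums and products are over $D$. Let $S,L$ be as in Lemma 1, and let $H=\sum h_i$. By (6), we must show
$$e^H\,\mathbf E\prod(1+t_is_i)\le Ke^L.\tag{8}$$

*Case 1: $m\le2$ or $S\le1$.* Then $m\le5$ and $\sum\min\{y_i,\frac12\}\le1$. Expand the product. The terms of odd degree have mean 0. Let $R$ be the sum of the coefficients of degree four. Then $R=0$ for $m\le3$. For $m=4,5$ we have $\sum t_i\le1$, so $R\le\binom m4m^{-4}\le0.008$. By (5), (3) and Lemma 2(b),
$$\mathbf E\prod(1+t_is_i)\le1-\Psi+R+0.9L,\qquad\Psi=\frac2\pi\sum_{i<j}t_iu_it_ju_j.$$
Lemma 2(a) gives $H\le0.148$, so $0.9e^H\le K$. Since $1+L\le e^L$, it suffices to prove $e^H(1-\Psi+R)\le K$.

For $m=4,5$, Lemma 2(a),(c) give $H\le0.0938$ and $\Psi\ge0.0309$. Hence $H-\Psi+R\le0.0709<\ln K$, which is enough.

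For $m\le3$, put $\xi_i=(1-e^{-h_i})/\kappa\in[0,1]$. Since $\frac2\pi4.752^2\kappa>1$, Lemma 2(c) gives $\Psi\ge\kappa\sum_{i<j}\xi_i\xi_j$. It remains to see that
$$(1-\kappa)\Big(1-\kappa\sum_{i<j}\xi_i\xi_j\Big)\le\prod(1-\kappa\xi_i)=e^{-H}.$$
Both sides are multilinear, so we need only check $\xi\in\{0,1\}^m$. The case $\xi=0$ is clear. If $\xi$ has $n\ge1$ ones, use $(1-\kappa)^{n-1}\ge1-(n-1)\kappa\ge1-\binom n2\kappa$.

*Case 2: $m\ge3$ and $S>1$.* Let $Z=\sum\tau_is_i$ and $T=\sum\tau_i$. Then $|Z|\le T$ and $0.4S\le T\le S$. By symmetry, $\mathbf Ee^Z=\mathbf E\cosh Z$.

Suppose first that $S>6$ and some $y_i>0.68$. Then Lemma 2(f) gives
$$a_0^{-m}\,\mathbf E\prod q_i\le0.78\,\mathbf Ee^{Z-T}\le0.39(1+e^{-4.8})<K/e,$$
which suffices because $z(D)\le1$. We may therefore assume that Lemma 4 applies to every literal of $D$.

Put $P=\sum\tau_i^2/y_i=S-\sum d_i$, $Q=\sum g_i^2y_i$, $B=\sum g_iy_i$ and $L'=L-(S-1)\ge0$. Then $\sum g_i^2=P+Q\le2.1S$. By (3),
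$$\sum_{i,j}\tau_i\tau_j\rho_{ij}\le Q-B^2+L(P+Q)\le(S-1)P+(SQ-B^2)+2.1SL'.$$
The Cauchy-Schwarz inequality gives $T^2\le SP$, and expanding the square gives $SQ-B^2\le S\sum y_i(g_i-\frac23)^2$. Thus (4) yields
$$\mathbf EZ^2\le(S-\alpha)\Big(S-\sum d_i\Big)+\alpha S\sum y_i(g_i-\tfrac23)^2+2.1\alpha SL'.\tag{9}$$

Since $|Z|\le S$, we have $\cosh Z\le1+(\cosh S-1)Z^2/S^2$. Moreover,
$$\frac{\cosh S-1}{Ke^{S-1}}=SJ(S),\qquad\frac{\cosh S}{Ke^{S-1}}=a_0\sqrt e\,(1+e^{-2S}).$$
Using (9), $2.1\alpha J\le1$, and Lemmas 3 and 4, we obtain
$$\begin{aligned}\frac{\mathbf E\cosh Z}{Ke^{S-1}}&\le1+G(S)+J(S)\sum\Big(\alpha y_i(g_i-\tfrac23)^2-(1-\tfrac\alpha S)d_i\Big)+L'\\&\le1+\sum\ell_i+L'\ \le\ e^{\sum\ell_i+L'}.\end{aligned}$$
The left side of (8) equals $e^{-\sum\ell_i}\,\mathbf E\cosh Z$, so (8) follows. □

**Lemma 6** *Let $a_0\le a\le1$. For every subset $D$ of a clause,*
$$\mathbf E\prod_{i\in D}q_i\le c(a)\,a^{|D|-1}e^{1-z(D)}.$$

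**Proof.** The constraints of $(S)$ give $z_{C,i}\le y_i$.

Suppose $a\ge\sqrt e/2$. It suffices to show that $q_i\le ae^{-y_i}$ for every literal. This is clear for low and middle literals. A high literal has $q_i=\max\{1-ae^{y_i-1},a(1-y_i)\}$, and the claim follows from $e^{-y}+e^{y-1}\ge2/\sqrt e$.

Suppose $a<\sqrt e/2$, so that $c(a)=\gamma$. Each low literal contributes the fixed factor $ae^{-y_i}$, so we may assume that $D$ has no low literal. The case $D=\emptyset$ holds because $\gamma e\ge a$. If all literals of $D$ are middle, use Lemma 5 and $Ka_0^m\le\gamma e\,a^{m-1}$.

Otherwise $D$ contains a high literal $i$. Then $q_i$ does not depend on $r$, and $q_i\le\gamma e^{1-y_i}\le\gamma e^{y_a}$. This settles the case $D=\{i\}$. If $D$ contains another literal $j$, then $\mathbf Eq_j\le1-\gamma e^{y_a}=ae^{-y_a}$, so $\mathbf E[q_iq_j]\le\gamma a$. Every remaining factor is at most $a$, by Lemma 2(f) for middle literals. Since $z(D)\le1$, the lemma follows. □

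Thus a clause $C$ of length $k\ge2$ is satisfied with probability at least $1-c(a)a^{k-1}e^{1-z(C)}$. This function of $z(C)$ is concave, is nonnegative at 0, and equals $\delta_k$ at 1. Hence it is at least $\delta_kz(C)$.

For unit clauses, we check that $\mathbf E[1-q_i]\ge ay_i$. For low literals this holds by definition. For middle literals with $y_i\le\frac12$ it follows from $\gamma e^y\ge y$. For $y_i>\frac12$ it follows from $\mathbf Eq_{\bar i}\ge a(1-y_{\bar i})$. Lemma 1 now gives the following theorem.

**Theorem 1** *For every $a\in[0.767,1]$, the sequence $\delta_1=a$, $\delta_k=1-c(a)a^{k-1}$ $(k\ge2)$ is achievable.*

For example, $a=0.7673$ gives $\delta_k\ge0.7673$ for all $k$, so this one rounding already reaches the ratio of [3].

We next consider $\delta_1=3/4$. Solve $(S)$ for the sequence in Theorem 2 below, and run Steps 2–4 with $a=a_0$. Then, independently with probability $\nu=17/267$, replace the value of each variable by a fair coin. Since $(1-\nu)a_0+\nu/2=3/4$, a literal $i$ is true with probability at least $3y_i/4$.

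Let $\nu'=2\nu/3$. We apply Lemma 6 to the literals whose values are not replaced. A clause $C$ of length $k$ then fails with probability at most
$$K\prod_{i\in C}\Big((1-\nu)a_0e^{-z_{C,i}}+\frac\nu2\Big)=K\Big(\frac34\Big)^k\prod_{i\in C}\big((1-\nu')e^{-z_{C,i}}+\nu'\big).$$
The function $\ln((1-\nu')e^{-z}+\nu')$ is convex and vanishes at 0. So the last product is at most $\beta^{z(C)}$, where $\beta=(1-\nu')/e+\nu'<0.3948$. We have $K\beta<0.425$, and the concavity argument above applies again.

**Theorem 2** *The sequence $\delta_1=3/4$, $\delta_k=1-0.425\,(3/4)^k$ $(k\ge2)$ is achievable.*

## 5 A Matching Hardness Bound

In this section we show that the constant $c(a)$ cannot be lowered. Lemma 6 is tight for two kinds of clauses. One has many low literals of total value 1. The other has one literal of value $1/2$ and many low literals of total value $1/2$. We construct hard instances of both kinds, writing $p\in\{1,\frac12\}$ for the total value of the low literals.

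We use two known polynomial time reductions from a 3SAT formula $\varphi$.

The first [14] gives a formula $\varphi'$ with exactly three literals in each clause. It is satisfiable if $\varphi$ is. Otherwise every assignment falsifies at least $1/10$ of its clauses.

The second ([1],[18]; see [9]) gives, for any fixed $\beta>0$, a bipartite graph $(U,V,E)$, regular on each side, with maps $\pi_e:[R]\to[R]$ for $e\in E$. Here $R$ depends only on $\beta$. A labelling of the vertices by $[R]$ satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to that of $v$. If $\varphi$ is satisfiable, some labelling satisfies every edge. Otherwise no labelling satisfies more than a fraction $\beta$ of them.

**Lemma 7** *Fix $p\in\{1,\frac12\}$ and $\epsilon'\in(0,1)$. From $\varphi$ we can construct, in polynomial time, a distribution on "core clauses" of bounded length. A core clause consists of unnegated variables $x_{u,b}$ $(u\in U,\ b\in[R])$, called selectors, and, if $p=\frac12$, one auxiliary literal. For an assignment, let $\lambda$ be the number of true selectors divided by $|U|$. The following statements hold.*

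*(a) The expected number of true literals in a core clause is at most $1-p+p\lambda$.*

*(b) If $\varphi$ is satisfiable, an assignment with $\lambda=1$ satisfies every core clause.*

*(c) If $\varphi$ is not satisfiable, every assignment falsifies a core clause with probability at least $pe^{-p\lambda}-\epsilon'$.*

**Proof.** Let $m$ be a large constant. Choose $v\in V$, edges $e_j=(u_j,v)$ for $j=1,\dots,m$, and a map $\chi:[R]\to[m]$, uniformly and independently. If $p=1$, let $\Gamma=\emptyset$. If $p=\frac12$, let $\Gamma$ be a uniformly random subset of $[R]$ and use an auxiliary literal $x'_{v,\Gamma}$, where $x'_{v,[R]-\Gamma}$ is the negation of $x'_{v,\Gamma}$. The selectors of the clause are all $x_{u_j,b}$ with
$$\pi_{e_j}(b)\notin\Gamma\quad\text{and}\quad\chi(\pi_{e_j}(b))=j.$$

Each pair $(j,b)$ is included with probability $p/m$, and the auxiliary literal, if present, is true with probability $\frac12$. This gives (a). For (b), take a labelling that satisfies all edges. Make $x_{u,b}$ true exactly when $b$ is the label of $u$, and $x'_{v,\Gamma}$ true exactly when $\Gamma$ contains the label of $v$.

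For (c), we may assume $\lambda\le\Lambda:=2\ln(1/\epsilon')$. Let $I_u$ be the set of $b$ for which $x_{u,b}$ is true, and let $M$ be a large constant. Call $(e_1,\dots,e_m)$ *good* if all $|I_{u_j}|\le M$ and the sets $\pi_{e_j}(I_{u_j})$ are pairwise disjoint.

For fixed $j\ne j'$, the probability that $I_{u_j}$ and $I_{u_{j'}}$ have size at most $M$ and intersecting images is at most $M^2\beta$. To see this, label each $u$ by a random member of $I_u$. Label each $v$ by the image of an independent random member of $I_{u'}$, for a random edge $(u',v)$, using arbitrary labels for empty sets. The expected fraction of satisfied edges is at least $M^{-2}$ times the probability in question. Together with Markov's inequality, this shows that the edges fail to be good with probability at most $m\Lambda/M+m^2M^2\beta$.

Fix good edges and let $N=\sum_j|I_{u_j}|$. Given $\Gamma$, the probability over $\chi$ that no selector of the clause is true equals
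$$\Phi=\prod_{b\in\bigcup_j\pi_{e_j}(I_{u_j})}\Big(1-\frac{\mathbf 1[b\notin\Gamma]}m\Big).$$
There are at most $N$ factors. They are independent, lie in $[0,1]$, and have mean $1-p/m$ and variance at most $1/(4m^2)$. Hence $\mathbf E\Phi\ge(1-p/m)^N$ and $\mathrm{Var}\,\Phi\le N/(4m^2)$.

The covariance of $\Phi$ with the auxiliary literal is therefore at most $\sqrt N/(4m)$ in absolute value. So the clause fails with probability at least $p(1-p/m)^N-\sqrt N/(4m)$. Over all choices of the edges, $N$ has mean $m\lambda$. By Jensen's inequality, the failure probability is at least
$$p(1-p/m)^{m\lambda}-\tfrac14\sqrt{\Lambda/m}-m\Lambda/M-m^2M^2\beta.$$
Choosing $m$, then $M$, and then $\beta$ proves (c). □

By convexity, (c) also holds for a random assignment, with $\lambda$ replaced by its mean.

We now lengthen the core clauses. Fix $\eta\in(0,\frac15)$, put $\Omega=160/\eta$, and apply Lemma 7 with $\epsilon'=\eta e^{-\Omega}/4$. Only after this do we let $k$ be large. All asymptotic notation refers to $k\to\infty$ and is uniform in $a\in[\frac12,1]$.

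Let $n=k$ if $p=1$, and $n=k-1$ if $p=\frac12$. Put $\theta_0=pe^{-p}a^n$, which is $a^k/e$ or $\gamma a^{k-1}$, respectively. Choose $\theta\in[\theta_0,(1+1/k)\theta_0]$ with $\theta/a$ rational.

Replace every selector by a *block* of $\lceil k^3/\theta\rceil$ variables. Add one more block of the same size, the *pool*. Take $\varphi'$ on separate variables. The instance has four groups of clauses.

0. The negations of all block variables, as unit clauses. They have total weight $p\theta/(a|U|)$ in each selector block and $k\theta/a$ in the pool, spread evenly.
1. A core clause, with each selector replaced by a variable of its block, filled up to length $k$ with pool variables. This group has total weight 1.
2. A clause of $\varphi'$ together with $k-3$ pool variables. This group has total weight $\eta$.
3. A clause of $\varphi'$ together with $k-3$ variables of one selector block. This group has total weight $\eta$.

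In groups 1–3, the core clause follows its distribution, all other choices are uniform without repetition, and weights are proportional to probabilities. Allowing repetitions would change any probability by at most $\theta/k$. For fixed $k$ the instance has polynomial size. Its unit clauses have total weight $W_1=(k+pR)\theta/a$.

The purpose of groups 2 and 3 is to prevent the fraction of false variables in a block from rising much above $a$.

**Lemma 8** *For all sufficiently large $k$, the following statements hold.*

*(a) If $\varphi$ is satisfiable, every optimal assignment has $W_1^*=W_1-p\theta/a$ and $W_k^*=1+2\eta$.*

*(b) If $\varphi$ is not satisfiable, every assignment falsifies weight at least $(1-a)W_1+(1+p-2\eta)\theta$.*

**Proof.** For an assignment, let $f$ be the fraction of false variables in the pool, and $f_x$ that in the block of selector $x$. We write avg for the average over all selectors.

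(a) Make the pool false, copy the assignment of Lemma 7(b) to the blocks, and satisfy $\varphi'$. This falsifies weight exactly $p\theta/a$.

Now let any assignment falsify weight $l_1$ of unit clauses and weight $l_k$ of the other clauses. With $\lambda=R\,\mathrm{avg}(1-f_x)$, we have
$$l_1=\frac\theta a\big(p\lambda+k(1-f)\big),\qquad l_k\ge p-p\lambda-k(1-f).$$
The second relation is Lemma 7(a) and the union bound, applied to group 1. Thus $l_1+l_k\ge p\theta/a+(1-\theta/a)l_k$. Since $\theta<a$, an optimal assignment has $l_k=0$ and $l_1=p\theta/a$.

(b) Write the falsified weight as $(1-a)W_1+\Delta\theta$. We may assume $\Delta\le2$, so this weight is $O(k)\theta$. Since $\theta\le a^{k-3}$, group 3 gives $\mathrm{avg}\,(f_x/a)^{k-3}=O(k)$. Hence only a fraction $o(1)$ of the selectors have $f_x>a+k^{-1/2}$, and
$$\mathrm{avg}\,\max\{0,f_x-a\}=o(1).$$
Put
$$\omega=k(f/a-1),\qquad\xi_x=\max\{0,1-f_x/a\},\qquad\lambda=R\,\mathrm{avg}\,\xi_x.$$
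The falsified weight in group 0 is then
$$(1-a)W_1+\big(-\omega+p\lambda-o(1)\big)\theta.\tag{10}$$

Since $\Delta\le2$, it follows that $\omega\ge-3$. If $\omega\ge0$, then $(1+\omega/k)^{k-3}\ge\omega^2/4$ for $k\ge12$. Group 2 and (10) then give $\Delta\ge-\omega+\eta\omega^2/40-o(1)$, and so $\omega\le\Omega$.

A core clause has a bounded number $j$ of selectors, and $\omega$ is bounded. Thus the pool variables of a clause in group 1, if chosen with repetition, are all false with probability $f^{n-j}=a^{n-j}(e^\omega+o(1))$. Also $f_x\ge a(1-\xi_x)$. Apply Lemma 7(c) to the random assignment that keeps the auxiliary variables and makes each selector $x$ true independently with probability $\xi_x$. The falsified weight in group 1 is at least
$$a^ne^\omega(pe^{-p\lambda}-\epsilon')-o(\theta)\ge\big(e^{\omega-p\lambda+p}-\eta-o(1)\big)\theta.$$
We add (10) and use $e^{\omega-p\lambda+p}\ge1+\omega-p\lambda+p$. This gives $\Delta\ge1+p-\eta-o(1)$, which proves (b). □

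Choose $p$ so that $\theta_0=c(a)a^{k-1}$. Suppose that an algorithm satisfies (2) with $\delta_1\ge a$ and $1-\delta_k\le(1-5\eta)\theta_0$. If $\varphi$ is satisfiable, Lemma 8(a) shows that the expected falsified weight is at most
$$(1-a)W_1+p\theta+(1+2\eta)(1-5\eta)\theta+\epsilon W\le(1-a)W_1+(1+p-3\eta)\theta+\epsilon W.$$
The numbers $W$ and $\theta$ do not depend on $\varphi$, so we may take $\epsilon W\le\eta\theta/2$. By Markov's inequality, the algorithm then beats the bound of Lemma 8(b) with constant probability. It never does so when $\varphi$ is not satisfiable. This puts 3SAT in RP, and we have proved the following theorem.

**Theorem 3** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For every $\zeta>0$ there is a $k_0$ such that, for all $k\ge k_0$ and $a\in[\frac12,1]$, every achievable sequence with $\delta_1\ge a$ has*
$$1-\delta_k\ge(1-\zeta)\,c(a)\,a^{k-1}.$$
*This holds even if only instances with clause lengths 1 and $k$ are considered. In particular, for $a\in[0.767,1]$, the infimum of the achievable losses on clauses of length $k$ is $(1+o(1))\,c(a)a^{k-1}$.*

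Since $k_0$ does not depend on $a$, we also obtain a statement about ordinary approximation ratios.

**Corollary 1** *Assume $\mathrm{NP}\ne\mathrm{RP}$. For MAX SAT restricted to clauses of lengths 1 and $k$, the supremum of the ratios of randomized polynomial time algorithms is*
$$1-\frac{\ln k-\ln\ln k-1+o(1)}k\qquad(k\to\infty).$$

**Proof.** Fix a real number $x$ and let $a=1-(\ln k-\ln\ln k-1+x)/k$. For large $k$ we have $c(a)a^{k-1}=a^k/e=(e^{-x}+o(1))(1-a)$. If $x>0$, Theorem 1 gives $\delta_1,\delta_k\ge a$. The term $\epsilon W$ is harmless, since the optimum is at least $W/2$. If $x<0$, Theorem 3 excludes $\delta_1=\delta_k=a$. □

## 6 Concluding Remarks

Assuming $\mathrm{NP}\ne\mathrm{RP}$, we have determined the asymptotically smallest loss on long clauses for every unit clause guarantee $a\ge0.767$. The restriction on $a$ comes from the algorithm alone. Our analysis needs $\bar q(1+t)$ to stay a little below $a$, and this quantity reaches about 0.763. It remains open whether the lower bound $\gamma a^{k-1}$ is also attained at $a=3/4$. A rounding in which the two signs of a middle literal have unequal probabilities is a natural candidate. We have also not determined the best $\delta_k$ for any fixed small $k$.

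## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *J. ACM*, 45 (1998), pp. 501–555.

[2] T. Asano, An improved analysis of Goemans and Williamson's LP-relaxation for MAX SAT, *Theoret. Comput. Sci.*, 354 (2006), pp. 339–353.

[3] T. Asano, K. Hori, T. Ono and T. Hirata, Approximation algorithms for MAX SAT: semidefinite programming and network flows approach, *RIMS Kôkyûroku*, 1004 (1997), pp. 90–108.

[4] T. Asano and D. P. Williamson, Improved approximation algorithms for MAX SAT, *J. Algorithms*, 42 (2002), pp. 173–202.

[5] A. Avidor, I. Berkovitch and U. Zwick, Improved approximation algorithms for MAX NAE-SAT and MAX SAT, In *Proc. 3rd WAOA*, 2005, pp. 27–40.

[6] M. Bellare, O. Goldreich and M. Sudan, Free bits, PCPs, and nonapproximability: towards tight results, *SIAM J. Comput.*, 27 (1998), pp. 804–915.

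[7] J. Brakensiek, N. Huang, A. Potechin and U. Zwick, No polynomial-time 7/8-approximation algorithm for MAX SAT, assuming UGC and P ≠ NP, arXiv:2611.38240, 2026.

[8] B. Deng, A 5/6-approximation algorithm for general weighted MAX-SAT, arXiv:2612.14603, 2026.

[9] U. Feige, A threshold of ln n for approximating set cover, *J. ACM*, 45 (1998), pp. 634–652.

[10] U. Feige and M. Langberg, The RPR² rounding technique for semidefinite programs, *J. Algorithms*, 60 (2006), pp. 1–23.

[11] M. X. Goemans and D. P. Williamson, New 3/4-approximation algorithms for the maximum satisfiability problem, *SIAM J. Discrete Math.*, 7 (1994), pp. 656–666.

[12] M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *J. ACM*, 42 (1995), pp. 1115–1145.

[13] E. Halperin and U. Zwick, Approximation algorithms for MAX 4-SAT and rounding procedures for semidefinite programs, *J. Algorithms*, 40 (2001), pp. 184–211.

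[14] J. Håstad, Some optimal inapproximability results, *J. ACM*, 48 (2001), pp. 798–859.

[15] D. S. Johnson, Approximation algorithms for combinatorial problems, *J. Comput. System Sci.*, 9 (1974), pp. 256–278.

[16] E. G. Kounias, Bounds for the probability of a union, with applications, *Ann. Math. Statist.*, 39 (1968), pp. 2154–2158.

[17] M. Lewin, D. Livnat and U. Zwick, Improved rounding techniques for the MAX 2-SAT and MAX DI-CUT problems, In *Proc. 9th IPCO*, 2002, pp. 67–82.

[18] R. Raz, A parallel repetition theorem, *SIAM J. Comput.*, 27 (1998), pp. 763–803.

[19] M. Yannakakis, On the approximation of maximum satisfiability, *J. Algorithms*, 17 (1994), pp. 475–502.
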